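# A short proof of the Sporre–Forsgren theorem on diverging multiplier search directions in primal-dual interior methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A line-search interior method may stall because some inequality constraints tend to zero while their linearizations at the full step remain uniformly negative. Sporre and Forsgren showed that, under further assumptions, the multiplier search directions of these constraints then diverge. They also showed that the normalized multiplier search direction asymptotically gives a linear dependence among the gradients of these constraints and of the equality constraints. We give a short proof of their theorem in which one comparison of growth factors replaces the two lemmas and the separate bounds for inactive constraints. We assume that the primal iterates, the primal search directions and the barrier parameters are bounded, and that the other inequality constraints stay away from zero. For the linear dependence we also assume, as they do, that the equality multipliers are asymptotically negligible relative to the multiplier search direction. Their boundedness assumptions on the dual residual, the complementarity products and the penalty parameter are not needed.

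**Key words.** Nonlinear programming, primal-dual interior method, divergence of multipliers, infeasibility.

**AMS subject classifications.** 65K05, 90C26, 90C30, 90C51.

## 1. Introduction

This paper concerns primal-dual interior methods for the problem

$$
(P)\qquad
\begin{array}{ll}
\underset{w\in\mathbb R^n}{\text{minimize}} & f(w)\\
\text{subject to} & c_i(w)\ge 0,\quad i\in\mathcal I,\\
& c_i(w)=0,\quad i\in\mathcal E,
\end{array}
$$

where $\mathcal I$ and $\mathcal E$ are disjoint finite sets and all functions are twice continuously differentiable on $\mathbb R^n$. Convexity is not assumed.

Such a method shortens its steps to keep the inequality constraints positive, and Wächter and Biegler [WB00] showed that it may therefore never approach feasibility. Sporre and Forsgren [SF02, Thm. 3.1] described the multiplier search directions when some constraints block the steps in this way. Our purpose is to prove their theorem more simply.

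The idea is to compare relative rates of growth. Suppose that the primal iterates, the primal search directions and the barrier parameters are bounded, and that the inequality constraints that do not block stay away from zero. The multiplier of a blocking constraint then grows at a relative rate that tends to infinity. One plus the sum of the inactive multipliers changes at a bounded relative rate. The step length is the same for both quantities, so the second is at most a constant times the first. This is the only estimate we need that links different iterations.

Section 2 describes the methods and states the theorem of [SF02]. Section 3 proves it, with three of its boundedness assumptions omitted. Section 4 applies the result to the slack variable and shift reformulations, and Section 5 gives a summary.

### 1.1. Notation

We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and

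$$
H=\nabla^2 f(w)-\sum_{i\in\mathcal I\cup\mathcal E}\lambda_i\nabla^2c_i(w).
$$

An index set used as a subscript selects a subvector. A superscript $(k)$ marks iteration $k$. When it is omitted, all quantities are evaluated at iteration $k$. Limits and the symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$. The norms are arbitrary.

## 2. Background

### 2.1. Class of interior methods considered

The framework is that of [SF02, Algorithm 2.1]. Every iterate satisfies $c_{\mathcal I}(w)>0$ and $\lambda_{\mathcal I}>0$. Given a barrier parameter $\mu_{\mathcal I}>0$ and a penalty parameter $\mu_{\mathcal E}\ge0$, the search directions solve the Newton equations

$$
H\Delta w-J^T\Delta\lambda=-(g-J^T\lambda), \tag{2.1a}
$$

$$
\lambda_i\nabla c_i^T\Delta w+c_i\Delta\lambda_i=\mu_{\mathcal I}-c_i\lambda_i,\qquad i\in\mathcal I, \tag{2.1b}
$$

$$
\nabla c_i^T\Delta w+\mu_{\mathcal E}\Delta\lambda_i=-(c_i+\mu_{\mathcal E}\lambda_i),\qquad i\in\mathcal E. \tag{2.1c}
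$$

The next iterate is

$$
w^{(k+1)}=w^{(k)}+\alpha^{(k)}\Delta w^{(k)},\qquad
\lambda^{(k+1)}=\lambda^{(k)}+\alpha^{(k)}\Delta\lambda^{(k)}, \tag{2.2}
$$

where $\alpha^{(k)}\in(0,1]$ preserves the two positivity conditions. The step lengths and parameters are otherwise arbitrary. We call an infinite sequence of such iterations a *run*.

**Definition 2.1.** *For a run and $i\in\mathcal I$, let $\ell_i=c_i+\nabla c_i^T\Delta w$. Define*

$$
I=\{\,i\in\mathcal I:\ \lim c_i=0\ \text{ and }\ \limsup \ell_i<0\,\},\qquad N=\mathcal I\setminus I .
$$

The set $I$ is that of [SF02, Def. 3.1]. We call its constraints *blocking*.

### 2.2. Related work

Following the example in [WB00], Byrd, Marazzi and Nocedal [BMN04] studied the convergence of Newton iterations to nonstationary points. Todd [Tod03] related infeasible-interior-point methods, mainly for linear programming, to the search for certificates of infeasibility. Haeser, Hinder and Ye [HHY17] studied how boundedness of the multipliers depends on the rates at which infeasibility and complementarity are reduced. The result that concerns us is the following.

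**Theorem 2.1** (Sporre and Forsgren [SF02, Thm. 3.1]). *Consider a run for which*

1. *$\{w^{(k)}\}$ converges, and $\{\Delta w^{(k)}\}$ and $\{\mu_{\mathcal I}^{(k)}\}$ are bounded;*
2. *$I\neq\emptyset$, and $\limsup\ell_i<0$ for each $i\in\mathcal I$ with $c_i\to0$;*
3. *$\lambda_{\mathcal E}/\|\Delta\lambda\|\to0$;*
4. *$\mu_{\mathcal E}$, $g-J^T\lambda$ and the products $c_i\lambda_i$, $i\in\mathcal I$, are bounded.*

*Then $\Delta\lambda_j\to\infty$ for every $j\in I$, and*

$$
\lim_{k\to\infty}\ \sum_{i\in I\cup\mathcal E}\nabla c_i(w^{(k)})\,\frac{\Delta\lambda_i^{(k)}}{\|\Delta\lambda^{(k)}\|}=0. \tag{2.3}
$$

The only earlier proof known to us is the one in [SF02]. We take two ideas from it: the sign of $\ell_j$ in (2.1b) forces $\Delta\lambda_j/\lambda_j\to\infty$ for $j\in I$, and (2.3) should be read off from (2.1a). The device that we add is the classical comparison of successive ratios from the theory of positive series. No result of [SF02] is used in our proofs.

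## 3. General analysis

### 3.1. Divergence of the multiplier search directions

The following theorem contains Theorem 2.1. Indeed, if $\{w^{(k)}\}$ converges, then it is bounded and each $c_i$, $i\in\mathcal I$, has a nonnegative limit. By assumption 2, this limit is positive for $i\in N$.

**Theorem 3.1.** *Consider a run for which $\{w^{(k)}\}$, $\{\Delta w^{(k)}\}$ and $\{\mu_{\mathcal I}^{(k)}\}$ are bounded, $I\ne\emptyset$, and $\liminf c_i>0$ for all $i\in N$. Then $\Delta\lambda_j\to\infty$ for every $j\in I$, and $\lambda_{\mathcal I}/\|\Delta\lambda\|\to0$. If in addition $\lambda_{\mathcal E}/\|\Delta\lambda\|\to0$, then (2.3) holds.*

**Proof.** Since $w$ and $\Delta w$ are bounded, so are the $\ell_i$ and the first and second derivatives of $f$ and $c$ at the iterates. Let

$$
b=1+\sum_{i\in N}\lambda_i,\qquad \Delta b=\sum_{i\in N}\Delta\lambda_i .
$$

Equation (2.1b) reads $\Delta\lambda_i=(\mu_{\mathcal I}-\ell_i\lambda_i)/c_i$. Hence

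$$
\Delta\lambda_i=O(b)\quad\text{for } i\in N,
\qquad\qquad
\frac{\Delta\lambda_j}{\lambda_j}\ge\frac{-\ell_j}{c_j}\to\infty\quad\text{for } j\in I. \tag{3.1}
$$

In particular, $\Delta b/b$ is bounded. So for each $j\in I$ and all large $k$, (2.2) gives

$$
\frac{b^{(k+1)}}{b^{(k)}}=1+\alpha\,\frac{\Delta b}{b}\ \le\ 1+\alpha\,\frac{\Delta\lambda_j}{\lambda_j}=\frac{\lambda_j^{(k+1)}}{\lambda_j^{(k)}} . \tag{3.2}
$$

Thus $b/\lambda_j$ is eventually nonincreasing, and

$$
1\le b=O(\lambda_j)=o(\Delta\lambda_j). \tag{3.3}
$$

Since $\Delta\lambda_j$ is eventually positive, it follows that $\Delta\lambda_j\to\infty$. It also follows that $1+\|\lambda_{\mathcal I}\|=O\big(b+\sum_{j\in I}\lambda_j\big)=o(\|\Delta\lambda\|)$.

Finally, $H$ is affine in $\lambda$ with bounded coefficients, so (2.1a) and (3.1) give

$$
\sum_{i\in I\cup\mathcal E}\nabla c_i\,\Delta\lambda_i
=H\Delta w+g-J^T\lambda-\sum_{i\in N}\nabla c_i\,\Delta\lambda_i
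=O(1+\|\lambda\|). \tag{3.4}
$$

If $\lambda_{\mathcal E}/\|\Delta\lambda\|\to0$, the right-hand side is $o(\|\Delta\lambda\|)$, which is (2.3). ∎

### 3.2. Relation to the original proof

Once $\Delta\lambda_j/\lambda_j\to\infty$ is known, the proof in [SF02] continues with four separate arguments.

- A second rearrangement of (2.1b), together with monotonicity of $\lambda_j$, gives $\Delta\lambda_j\to\infty$ (their Lemma 3.1).
- Boundedness of the complementarity products is used to control $\lambda_N$ (their Lemma 3.2).
- Equation (2.1a) is normalized and treated term by term, using boundedness of the dual residual.
- A return to (2.1b), again with bounded complementarity products, shows that $\Delta\lambda_N$ is bounded.

The comparison (3.2) does the work of the first, second and fourth arguments at once. The term $1$ in $b$ gives the divergence, the remaining terms control $\lambda_N$, and $b$ itself controls $\Delta\lambda_N$. When $N$ is empty, (3.2) reduces to the monotonicity observed in [SF02]. The third argument becomes the single estimate (3.4), in which the dual residual has the same order bound as the Hessian term and needs no assumption of its own. We never have to show that a multiplier, a multiplier search direction or a residual is bounded, and so assumption 4 of Theorem 2.1 disappears.

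The proof also gives a rate. By (3.1), $\lambda_j=O(c_j\Delta\lambda_j)$ for $j\in I$. Under the hypotheses of the first part of Theorem 3.1, (3.3) and (3.4) therefore show that the sum in (2.3) is

$$
O\Big(\max_{j\in I}c_j+\frac{\|\lambda_{\mathcal E}\|}{\|\Delta\lambda\|}\Big).
$$

Moreover, (2.1c) is not used, and $H$ may be replaced by any matrix of norm $O(1+\|\lambda\|)$. This includes the bounded Hessian modifications allowed in [SF02].

## 4. Specialization to the slack variable and shift reformulations

Consider minimizing a function of $x$ subject to $h(x)\ge0$, where $h$ has $m$ components and all functions are twice continuously differentiable. With $w=(x,s)$, the two reformulations studied in [SF02] are instances of $(P)$:

$$
\begin{array}{lll}
\text{slack:} & c_{\mathcal I}=s, & c_{\mathcal E}=h(x)-s,\\
\text{shift:} & c_{\mathcal I}=h(x)+s, & c_{\mathcal E}=s.
\end{array}
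$$

Write $y=\lambda_{\mathcal I}$ and $z=\lambda_{\mathcal E}$, both indexed by $1,\dots,m$. In these two cases the assumption on $\lambda_{\mathcal E}$ holds automatically.

**Corollary 4.1.** *Consider a run on either reformulation for which $\{w^{(k)}\}$, $\{\Delta w^{(k)}\}$ and $\{\mu_{\mathcal I}^{(k)}\}$ are bounded, $I\neq\emptyset$, and $\liminf c_i>0$ for all $i\in N$. Then $\Delta y_j\to\infty$ for every $j\in I$, and*

$$
\lim_{k\to\infty}\ \sum_{j\in I}\nabla h_j(x^{(k)})\,\frac{\Delta y_j^{(k)}}{\|\Delta y^{(k)}\|}=0. \tag{4.1}
$$

**Proof.** Theorem 3.1 gives the divergence and $1+\|y\|=o(\|\Delta\lambda\|)$. Let $\sigma=1$ in the slack case and $\sigma=-1$ in the shift case. The rows of (2.1a) that correspond to $s$ are

$$
\Delta y-\sigma\Delta z=-(y-\sigma z).
$$

Each step therefore multiplies $y-\sigma z$ by $1-\alpha\in[0,1)$, so that $z=\sigma y+O(1)$ and $\Delta z=\sigma\Delta y+O(1)$. Consequently $\|\Delta\lambda\|=O(\|\Delta y\|)$ and $z=o(\|\Delta\lambda\|)$, and (2.3) holds.

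In the shift case, the $x$-components of (2.3) give (4.1). In the slack case, they give $\sum_{i=1}^m\nabla h_i\,\Delta z_i=o(\|\Delta y\|)$. Replacing $\Delta z$ by $\Delta y$ changes this sum by $O(1)$, and the terms with $i\in N$ are then $o(\|\Delta y\|)$ by (3.1) and (3.3). This proves (4.1). ∎

The corresponding results [SF02, Cors. 4.1 and 4.2] are stated for $\mu_{\mathcal E}=0$ and $y=\sigma z$, with bounded dual residuals and complementarity products. Corollary 4.1 requires none of these conditions.

## 5. Summary and discussion

We have proved the theorem of Sporre and Forsgren from one observation. Under the hypotheses of Theorem 3.1, each blocking multiplier eventually grows by at least as large a factor, at every step, as one plus the sum of the inactive multipliers. The same observation makes it unnecessary to assume bounded complementarity products.

Like the original theorem, the result describes a run in which blocking occurs and the primal search directions are bounded. It does not say when such a run arises. For a general problem $(P)$, we have kept the assumption $\lambda_{\mathcal E}/\|\Delta\lambda\|\to0$, and we have not determined whether (2.3) can fail without it.
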